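\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\gmin}{g_{min}}
\newcommand{\fmin}{f_{min}}
\newcommand{\OPEN}{\mathrm{Open}}
\newcommand{\astar}{\textsc{A}$^*$}
\newcommand{\wastar}{\textsc{wA}$^*$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Weighted A*'s $f$ Bound Dominates its $F$ Bound\\ for Consistent Heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
After Weighted \astar\ (\wastar) returns a solution, information gathered during the search can be used to bound how far that solution is from optimal. The $F$ bound uses the largest weighted $f$-value ever selected from the open list, and the $f$ bound uses the smallest unweighted $f$-value on the final open list. Holte, Majadas, Pozanco and Borrajo (2019) proved that, for a consistent heuristic, the $f$ bound is never the worse of the two. Their argument characterizes $F$ in terms of the returned path and then treats three cases. This paper proves the same theorem with one invariant of the open list, and needs neither the characterization nor any cases. We also show that the first line of the proof, together with a classical lemma, yields the $F$ bound itself for any admissible heuristic, provided \wastar\ reopens states.
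\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted \astar, or \wastar~\cite{pohl}, is best-first search with priority $g+Wh$ for a weight $W\ge 1$. If $h$ is admissible and states are reopened when cheaper paths to them are found, the cost $C$ of its solution is at most $W$ times the optimal cost $C^*$~\cite{pearl}. A better guarantee is often available once the search is over. Hansen and Zhou~\cite{hansen} divide $C$ by the smallest value of $g+h$ on $\OPEN$, and observe that this improves on $W$. Likhachev, Gordon and Thrun~\cite{ara} use a similar ratio. Following Holte et al.~\cite{holte}, we call it the $f$ bound.

Holte et al.\ introduced a second guarantee, the $F$ bound, based on the highest priority value that \wastar\ selects. Their Theorem~1 says that the $f$ bound dominates the $F$ bound when $h$ is consistent. The only proof we know of is theirs. It begins by showing that the highest selected value is attained at a node $m$ of the returned path. It then takes the path to a node that determines the $f$ bound, and distinguishes three cases according to whether $m$ lies on that path and when the node entered $\OPEN$.

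Our contribution (Section~\ref{sec:proof}) is a proof of this theorem, under the same assumptions, that dispenses with both paths. At the moment the highest value is selected, the desired inequality holds for \emph{every} node on $\OPEN$, and consistency passes it from parent to child. The proof starts from the definitions and uses no lemma.

We then (Section~\ref{sec:inconsistent}) look at what is left of the argument when $h$ is only admissible. For \wastar\ with reopening, it still shows that the $F$ bound is a correct upper bound on $C/C^*$, which is the other analytical result of~\cite{holte}.

\section{Preliminaries}\label{sec:prelim}

Our assumptions are those of~\cite{holte}: $W\ge1$, $C^*>0$, action costs are non-negative, and $h$ is non-negative and admissible. Zero-cost actions are permitted, as are non-goal states with $h=0$. The heuristic is \emph{consistent} if $h(s)\le c+h(s')$ for every action of cost $c$ from $s$ to $s'$.

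A \emph{node} $n$ is a state together with a fixed value $g(n)$, the cost of the path that generated it. We write $h(n)$ for the heuristic value of its state, and
\[
f(n)=g(n)+h(n), \qquad f^W(n)=g(n)+Wh(n).
\]
An action of cost $c$ from $n$'s state produces a \emph{child} $n'$ with $g(n')=g(n)+c$. Finding a cheaper path to a state thus creates a new node.

Initially $\OPEN$ holds the start state with $g=0$. On each iteration \wastar\ removes a node of minimum $f^W$-value, breaking ties arbitrarily. It stops if this node is a goal, and otherwise adds some or all of the node's children to $\OPEN$, possibly discarding duplicates. \wastar\ \emph{with reopening} adds a child exactly when it is cheaper than every node previously placed on $\OPEN$ for the same state, and the child replaces any such node that is still there. Theorem~\ref{thm:main} holds whatever rule is used for duplicates.

Fix a run that returns a solution of cost $C$, and define:
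\begin{itemize}
\item $F$, the largest $f^W$-value of a node selected during the run, the final goal node included;
\item the \emph{peak iteration}, an iteration on which a node with $f^W=F$ is selected (if there are several, any one may be chosen);
\item $\gmin$, the minimum $g$-value on $\OPEN$ at the beginning of the peak iteration; and
\item $\fmin$, the minimum $f$-value on $\OPEN$ at the beginning of the last iteration.
\end{itemize}
The two bounds are
\[
\text{$f$ bound}=\frac{C}{\fmin}, \qquad\qquad \text{$F$ bound}=\frac{CW}{F+(W-1)\gmin}.
\]
The selected goal node has $g\ge C^*$, so $F\ge C^*>0$ and the second denominator is positive.

\section{Why Does the $f$ Bound Dominate?}\label{sec:proof}

\begin{theorem}[Holte et al.~\cite{holte}]\label{thm:main}
If $h$ is consistent, then $W\fmin\ge F+(W-1)\gmin$. Hence $\fmin>0$ and the $f$ bound is at most the $F$ bound.
\end{theorem}

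\begin{proof}
At the beginning of the peak iteration, $F$ and $\gmin$ are the minimum values of $f^W$ and $g$ on $\OPEN$, so every node $n$ on $\OPEN$ satisfies
\begin{equation}\label{eq:inv}
Wf(n)\;=\;f^W(n)+(W-1)g(n)\;\ge\;F+(W-1)\gmin .
\end{equation}
If a node $n$ satisfies~\eqref{eq:inv}, so does each child $n'$, because consistency gives $f(n')=g(n)+c+h(n')\ge f(n)$. Only children of open nodes ever enter $\OPEN$, so~\eqref{eq:inv} remains true of every node on $\OPEN$ up to the last iteration. In particular, it is true of the node that attains $\fmin$.
\end{proof}

Neither ingredient is new. The calculation in~\eqref{eq:inv} is the one Holte et al.\ carry out, for a single node, in their Case~2(a). That $f$ cannot decrease along a path under a consistent heuristic is textbook material~\cite{pearl}; it drives their Cases~1 and~2(b), and also the usual induction showing that \astar\ selects nodes in non-decreasing order of $f$. The simplification comes from applying the calculation to all of $\OPEN$ at once. There is then no need to know which node attains $F$, whether it is on the returned path, or how it is related to the node that attains $\fmin$.

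\section{What Survives Without Consistency?}\label{sec:inconsistent}

Consistency was used only to carry~\eqref{eq:inv} forward in time. At the peak iteration the inequality holds for any heuristic. We can therefore do without consistency by remembering the best value seen: let $\varphi$ be the maximum, over all iterations, of the minimum $f$-value on $\OPEN$ at the beginning of the iteration.

To relate $\varphi$ to $C^*$ we need a classical fact of Hart, Nilsson and Raphael~\cite{hart}. Its standard proof is given in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:hnr}
If $h$ is admissible, then at the beginning of each iteration of \wastar\ with reopening, some node on $\OPEN$ has $f\le C^*$.
\end{lemma}

\begin{theorem}\label{thm:admissible}
For \wastar\ with reopening and any admissible heuristic,
\[
\frac{C}{C^*}\;\le\;\frac{C}{\varphi}\;\le\;\frac{CW}{F+(W-1)\gmin}.
\]
If the heuristic is also consistent, then $\varphi=\fmin$.
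\end{theorem}

\begin{proof}
Inequality~\eqref{eq:inv} at the peak iteration gives $W\varphi\ge F+(W-1)\gmin>0$, and Lemma~\ref{lem:hnr} gives $\varphi\le C^*$. If $h$ is consistent, no child has a smaller $f$-value than its parent, so the minimum $f$-value on $\OPEN$ never decreases and is largest on the last iteration.
\end{proof}

The inequality between the two outer terms is the correctness of the $F$ bound, derived in Section~5 of~\cite{holte}. Maximizing a lower bound on $C^*$ over the iterations is the idea behind $F$ itself; Veerapaneni, Kusnur and Likhachev~\cite{veerapaneni} also apply it to the right side of~\eqref{eq:inv}, recomputed on each iteration.

To see the difference between $\varphi$ and $\fmin$, consider a shortened form of the counterexample in Figure~4 of~\cite{holte}. The start state is $S$, the goal is $G$, and $W=2$. The actions $S\to A$, $A\to G$ and $S\to G$ cost $1$, $4$ and $6$, so $C^*=5$. The heuristic $h(S)=5$, $h(A)=3$, $h(G)=0$ is admissible, but is inconsistent on $S\to A$. After expanding $S$, \wastar\ has $f^W(A)=7$ and $f^W(G)=6$, and stops with $C=6$. The first iteration is the peak, with $F=10$ and $\gmin=0$, so~\eqref{eq:inv} reads $2f\ge10$. This is true of $S$ but not of its child $A$, for which $f=4$. As a result the $f$ bound, $6/4$, is worse than the $F$ bound, $6/5$. On the other hand, $\varphi=f(S)=5$, and $C/\varphi=6/5$ is exact.

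\section{Conclusions}

For consistent heuristics, the dominance of the $f$ bound over the $F$ bound follows from one inequality that holds throughout $\OPEN$ at the peak iteration and is inherited by children. For \wastar\ with reopening and a heuristic that is merely admissible, the same inequality places the $F$ bound above $C/\varphi$, and hence above $C/C^*$. These results compare only the values of the bounds. They do not address how large the gap is in practice, or the cost of tracking unweighted $f$-values during the search.

\appendix
\section{Some open node has $f\le C^*$}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hnr}]
Let $s_0,\dots,s_k$ be an optimal solution path and let $g_i$ be the cost of its prefix ending at $s_i$. No path to $s_i$ is cheaper than $g_i$. At the beginning of the given iteration, let $i$ be the largest index such that a node $n$ with state $s_i$ and $g(n)=g_i$ has been placed on $\OPEN$ at some time. The index $0$ qualifies, so $i$ exists.

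The node $n$ cannot have been replaced by a cheaper one. Suppose it was selected on an earlier iteration. Since the search continued, $s_i$ is not a goal and $i<k$. Then $n$ had a child with state $s_{i+1}$ and $g$-value $g_{i+1}$, and either this child or an equally cheap earlier node for $s_{i+1}$ was placed on $\OPEN$. This contradicts the choice of $i$. So $n$ is still on $\OPEN$, and admissibility gives $f(n)\le g_i+(C^*-g_i)=C^*$.
\end{proof}

\end{document}
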